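# Mean-Variance Bandits under a Return Floor

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mean-variance objective of risk-averse bandits is the Lagrangian of Markowitz's problem, which is to minimize risk subject to a floor on the expected return. We study the constrained problem itself. When the floor binds, a good policy must settle on one of two arms at random, with odds accurate to $T^{-1+o(1)}$, although it can afford only $T^{o(1)}$ samples of the other arm. We show that this is possible. For rewards in $[0,1]$ we determine the optimal model-specific regret $(C+o(1))\log T$, including the constant. A policy built on a Bernoulli factory attains it and meets the floor for all large $T$. The model-independent regret is $\Theta(T^{2/3})$, and it is still $\Theta(\sqrt T)$ for two arms whose order in mean-variance is known.

## I. Introduction

### A. Mean-Variance MAB

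In a multi-armed bandit (MAB) problem, a player chooses one of $K$ arms at each of $T$ times and receives a reward $X_t$ from the unknown distribution of that arm. Sani, Lazaric and Munos [1] and Vakili and Zhao [2] score a policy $\pi$ by

$$\xi_\pi(T)=\mathbb E\Big[\sum_{t=1}^T(X_t-\overline X)^2-\rho\sum_{t=1}^TX_t\Big],\qquad \overline X=\frac1T\sum_{t=1}^TX_t. \tag{1}$$

Under a known model, playing the arm of smallest mean-variance is nearly optimal. The regret of learning has order $\log T$ for a fixed model with a unique best arm, and order $T^{2/3}$ in the worst case [2].

### B. Mean-Variance MAB under a Return Floor

Vakili and Zhao motivate mean-variance as a Lagrangian relaxation of Markowitz's constrained problem [3]. We ask what it costs to learn the problem that was relaxed:

$$\text{minimize }\xi_\pi(T)\quad\text{subject to}\quad \mathbb E\Big[\sum_{t=1}^TX_t\Big]\ge mT. \tag{2}$$

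For $\rho=0$ this is Markowitz's problem for the reward process. For $m=0$ it is the problem of [1], [2].

Tuning $\rho$ does not solve (2). When the floor binds, the correct multiplier makes two arms with different means exactly tied, and the logarithmic bounds of [2] exclude ties. Sharing time between the two arms does not solve (2) either, because it adds variance linear in $T$. The solution is a *lottery*: draw one of the two arms once, and keep it.

The odds of the lottery depend on unknown means, and an error $\epsilon$ in the odds costs order $\epsilon T$ in risk or in return. Odds estimated from $n$ plays typically have a bias of order $1/n$. This suggests a loss of order $n+T/n$, and hence at least $\sqrt T$.

The true model-specific rate is logarithmic, and we find its exact constant (Theorems 2 and 3). Two facts drive the result.

1. The lottery can be sampled exactly without estimating its odds accurately.
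2. The player need not identify both arms of the lottery. It suffices to draw first and then verify that the drawn arm belongs to it. The optimal constant is therefore an average of separate allocation programs, one per outcome. It can be smaller than the cost of identifying both arms by an arbitrarily large factor.

| | No floor [1], [2] | Return floor (this paper) |
|---|---|---|
| Known model | one arm | lottery over at most two arms |
| Model-specific regret | $\Theta(\log T)$ | $(\sum_jq_jC_j+o(1))\log T$ |
| Model-independent regret | $\Theta(T^{2/3})$ | $\Theta(T^{2/3})$ |
| Two arms of known order | $O(1)$ | $\Theta(\sqrt T)$ |

*Table I: Summary of results.*

### C. Motivating Applications

A return target is often easier to specify than a risk tolerance. A manager of many separate accounts may promise an average return across accounts, while each client wants little fluctuation over time. Similarly, a treatment protocol may need a given average efficacy across patients and a steady response within each patient. In both cases the floor applies to the ensemble and the risk to each sample path, as in (2).

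### D. Related Work

The unconstrained problem has been studied further in [4]–[6]. Chang [7] obtains exact logarithmic constants for continuous risk measures, with a regret that is additive over time and a unique best arm. In [8], a mean-variance constraint relative to a default arm is imposed. In all these works the learner aims at a single arm.

Mixtures of arms are optimal in bandits with knapsack or cost constraints [9], [10], and exact logarithmic constants are available when the costs are known [11], [12]. There the mixture is realized over time, so errors can be corrected later. Under (1), this has linear regret. Randomization is known to help under variance criteria in Markov decision processes with a known model [13]. We know of no earlier regret bound for (2).

Our lower bound uses the change of measure of Lai and Robbins [14] and allocation programs of the Graves–Lai type [15]. The use of a pilot, a tuned test and a fallback test follows the pattern of [16].

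Exact sampling from a function of unknown means is the Bernoulli factory problem [17]–[20]. It was used in [21] to remove estimation error in mechanism design. Lemma 1 is a multivariate variant of a consequence of [19], and we regard it as a tool. Its proof combines the subsampling of [18] with Richardson extrapolation and randomized telescoping [22].

## II. Problem Formulation and Preliminaries

A model $\mathcal F=(f_1,\dots,f_K)$ consists of $K\ge2$ distributions on $[0,1]$. All reward draws are independent. The player knows $\rho\ge0$, $m\in[0,1)$ and $T$, and may randomize. Let $\pi(t)$ be the arm played at time $t$, and $\tau_i$ the number of plays of arm $i$ up to time $T$. The *shortfall* and the *regret* are

$$S_\pi(T)=mT-\mathbb E\Big[\sum_tX_t\Big],\qquad R_\pi(T)=\xi_\pi(T)-\xi^*(T).$$

Here $\xi^*(T)$ is the value of (2) over all adaptive policies that know $\mathcal F$.

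### A. Notations

Write $\mu(f)$ and $\sigma^2(f)$ for the mean and variance of $f$, and $\xi(f)=\sigma^2(f)-\rho\mu(f)$. For arm $i$ we abbreviate these to $\mu_i,\sigma_i^2,\xi_i$. Let $\Gamma_{i,j}=\mu_i-\mu_j$, and let $I(f,g)$ be the Kullback–Leibler divergence.

A model is *feasible* if $\max_i\mu_i\ge m$. In that case define

$$v=\min\Big\{\sum_iw_i\xi_i:\ w\text{ a probability vector},\ \sum_iw_i\mu_i\ge m\Big\}. \tag{3}$$

Let $q$ be a minimizer. By duality there is $\lambda\ge0$ such that

$$\Delta_i:=\xi_i-v-\lambda(\mu_i-m)\ge0\quad\text{for all }i.$$

*Definition.* A model is *regular* if all its variances are positive and one of the following holds.

- *Slack case.* Some arm $*$ has $\mu_*>m$ and $\xi_*<\xi_i$ for all $i\ne*$. Then $\lambda=0$ and $q_*=1$.
- *Binding case.* Two arms $l,h$ have $\mu_l<m<\mu_h$ and $\xi_l<\xi_h$, and every other point $(\mu_i,\xi_i)$ lies strictly above the line through their points. Then $\lambda>0$ is the slope of this line, and $q_h=1-q_l=(m-\mu_l)/(\mu_h-\mu_l)$.

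For a regular model, $q$ is unique, and we denote its support by $B=B(\mathcal F)$. Put

$$c_{ij}=\Delta_i+\Gamma_{i,j}^2.$$

For $j\in B$ we have $c_{jj}=0$, and $c_{ij}>0$ for $i\ne j$.

These quantities depend only on the vector $\theta\in\mathbb R^{2K}$ of first and second moments. The strict inequalities defining regularity describe an open set $\mathcal O\subset\mathbb R^{2K}$, which contains Lebesgue-almost every feasible moment vector. On $\mathcal O$, the support $B$ is locally constant, and $q$ and $c_{ij}$ are smooth.

### B. Concentration and Exact Sampling

Let $\|f-g\|=\int_0^1|f([0,x])-g([0,x])|\,dx$. This distance metrizes weak convergence and makes the set of distributions compact. The first two moments are Lipschitz for it, and $I$ is jointly lower semicontinuous.

Let $\widehat g_n$ be the empirical distribution of $n$ samples from $g$, and let $\mathcal U$ be a closed ball. Then

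$$\mathbb P[\|\widehat g_n-g\|>\delta]\le2e^{-2n\delta^2}, \tag{4}$$

$$\mathbb P[\widehat g_n\in\mathcal U]\le\exp\big(-n\inf_{f\in\mathcal U}I(f,g)\big). \tag{5}$$

Inequality (4) follows from [23]. Inequality (5) is due to Csiszár [24]. To see it, let $P'$ be the law of the sample conditioned on the event. Its one-dimensional marginal $f$ is the conditional mean of $\widehat g_n$, so $f\in\mathcal U$ by convexity. Also, $-\log\mathbb P[\widehat g_n\in\mathcal U]=I(P',g^{\otimes n})\ge nI(f,g)$.

**Lemma 1.** *Let $\phi$ be a smooth map from $\mathbb R^d$ to probability vectors with $K$ positive entries. There is a procedure that reads $N$ i.i.d. vectors $Y_1,\dots,Y_N\in[0,1]^d$ of arbitrary unknown law and outputs $j$ with probability exactly $\phi_j(\mathbb E[Y_1])$. The law of $N$ depends only on $\phi$, and $\mathbb E[N]<\infty$.*

*Proof:* See Appendix A.

## III. The Known Model Case

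The variance created by moving between arms is measured by

$$W=\min_x\sum_i\tau_i(\mu_i-x)^2=\frac1T\sum_{i<k}\tau_i\tau_k\Gamma_{i,k}^2. \tag{6}$$

The next lemma complements the regret expression in [2, Lemma 2].

**Lemma 2.** *For every model and policy,*

$$\Big|\xi_\pi(T)-\sum_i\mathbb E[\tau_i]\xi_i-\mathbb E[W]\Big|\le\frac14+\big(1+2\sqrt{\log K}\big)\sqrt{\mathbb E[W]}.$$

*Proof:* See Appendix B.

Define the proxy regret $Q_\pi(T)=\sum_i\mathbb E[\tau_i]\Delta_i+\mathbb E[W]$.

**Theorem 1.** *For every feasible model,*

$$Tv-1-2\log K\le\xi^*(T)\le Tv. \tag{7}$$

*Moreover, with a constant $c$ depending only on $K$, every policy satisfies*

$$|R_\pi(T)+\lambda S_\pi(T)-Q_\pi(T)|\le c\big(1+\sqrt{Q_\pi(T)}\big). \tag{8}$$

*Proof:* Drawing one arm from $q$ and playing it throughout meets the floor and gives $\xi_\pi=\sum_jq_j(T\xi_j-\sigma_j^2)\le Tv$.

Any policy meeting the floor has $\sum_i\mathbb E[\tau_i]\xi_i\ge Tv$. The lower bound in (7) then follows from Lemma 2 and $x-\kappa\sqrt x\ge-\kappa^2/4$.

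Finally, every policy has $\sum_i\mathbb E[\tau_i]\xi_i=Tv+\sum_i\mathbb E[\tau_i]\Delta_i-\lambda S_\pi$. With Lemma 2 and (7), this gives (8). ∎

Thus the lottery is optimal up to a constant. For $m=0$ and bounded rewards, (7) removes the dependence on both the gaps and the horizon from [2, Theorem 1]. In contrast, suppose the model is binding and the policy shares time, so that $\tau_j/T\to q_j$ in probability. Then (8) gives $R_\pi+\lambda S_\pi\sim q_lq_h\Gamma_{l,h}^2T$.

## IV. Model-Specific Regret

### A. Lower Bound on Model-Specific Regret

*Definition.* A policy is *consistent* if, for every regular model and every $a>0$, we have $R_\pi(T)\le T^a$ and $S_\pi(T)\le T^a$ for all large $T$.

Every consistent policy reproduces the lottery almost exactly.

**Lemma 3.** *Let $\pi$ be consistent and $\mathcal F$ regular. For every arm $j$, every $\epsilon\in(0,1/2)$ and every $a>0$,*

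$$\mathbb P[\tau_j\ge(1-\epsilon)T]=q_j+O(T^{a-1}).$$

*Proof:* See Appendix C.

For $j\in B(\mathcal F)$, let $\mathcal A_j$ be the set of regular models $\mathcal G=(g_1,\dots,g_K)$ with $g_j=f_j$, $j\notin B(\mathcal G)$, and all $I(f_i,g_i)$ finite. Define

$$C_j=\inf\Big\{\sum_{i\ne j}n_ic_{ij}:\ n\ge0,\ \ \sum_{i\ne j}n_iI(f_i,g_i)\ge1\ \text{ for all }\mathcal G\in\mathcal A_j\Big\}, \tag{9}$$

$$C(\mathcal F)=\sum_{j\in B}q_jC_j.$$

Each $C_j$ is finite, by Pinsker's inequality and the local constancy of $B$. It is positive because $\mathcal A_j$ is nonempty: move almost all the mass of another arm to the point $1$.

**Theorem 2.** *For every consistent policy and every regular model,*

$$\liminf_{T\to\infty}\frac{R_\pi(T)+\lambda S_\pi(T)}{\log T}\ge C(\mathcal F).$$

*In particular, if the policy meets the floor for all large $T$, then $\liminf R_\pi(T)/\log T\ge C(\mathcal F)$.*

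*Proof:* By Lemma 3, a fraction $q_j$ of the runs settle on arm $j$. A change of measure restricted to these runs shows that they must rule out every model in $\mathcal A_j$. On them, each play of arm $i$ costs nearly $c_{ij}$. The details are in Appendix C. ∎

### B. An Asymptotically Optimal Learning Policy

The policy draws an arm, verifies it, and commits to it. We call it MV-DVC. To *commit* to an arm is to play it for all the remaining time.

The map $\theta\mapsto q$ is discontinuous, so we first smooth it. For $L=1,2,\dots$, fix a smooth function $\chi_L:\mathbb R^{2K}\to[0,1]$ with compact support in $\mathcal O$. Choose these so that each $\theta\in\mathcal O$ has $\chi_L(\theta)=1$ for all large $L$. Define a smooth, positive probability vector by

$$\phi^L_j\ \propto\ 1-\chi_L+\chi_L\cdot\big(q_j+L^{-2}\,\mathbb I[j\notin B]\big). \tag{10}$$

Playing each arm once and recording the rewards and their squares gives a vector with mean $\theta$. Lemma 1 therefore samples $\phi^L(\theta)$ with a finite expected number $N_L$ of plays, the same for all models.

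Let $L=L(T)$ be the largest $L\le\log\log T$ with $N_L\le\sqrt{\log T}$. Then $L\to\infty$. For the finitely many $T$ with no such $L$, the policy is arbitrary. Each step below uses fresh plays, and hats denote quantities computed from the pilot.

1. **Pilot.** Play each arm $s=\lceil\sqrt{\log T}\rceil$ times. Let $\widehat f_i$ be the empirical distribution of its rewards rounded down to multiples of $1/s$, so that the pilot has finitely many outcomes. Let $\mathcal U_i=\{f:\|f-\widehat f_i\|\le1/L\}$. Call $n\in\{1/L,2/L,\dots,L\}^K$ a *certificate for $j$* if
$$\sum_in_iI(f_i',g_i)\ge1\quad\text{for all }f_i'\in\mathcal U_i\text{ and all regular }\mathcal G\text{ with }j\notin B(\mathcal G). \tag{11}$$
If $\widehat{\mathcal F}$ is regular, then for each $j\in\widehat B$ that has a certificate, let $n^j$ be one minimizing $\sum_in_i\widehat c_{ij}$.

2. **Offset.** If $\widehat{\mathcal F}$ is binding and both certificates exist, put
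$$D=\Big(L^{-1/2}+\sum_{j\in\widehat B}\widehat q_j\sum_in^j_i\,\widehat\Gamma_{j,i}\Big)\log T.$$
Let $k=\widehat h$ if $D\ge0$, and $k=\widehat l$ otherwise. Commit to $k$ with probability $p=\frac1T\min\{D/(\widehat\mu_k-m),\ \log^2T\}$.

3. **Draw.** Sample $j$ from $\phi^L(\theta)$ using Lemma 1.

4. **Quick test.** If $n^j$ is defined, play each arm $i$ exactly $\lceil n_i^j\log T\rceil$ times. Commit to $j$ if, for every $i$, the new empirical distribution lies in $\mathcal U_i$.

5. **Long test.** If not yet committed, play each arm $\lceil L\log T\rceil$ times. Commit to $j$ if the new empirical model is regular and has $j$ in its support. Otherwise return to Step 3.

Steps 3–5 form a rejection sampler. They remove the arms outside $B$ and essentially preserve the odds inside $B$. Step 2 compensates for the return gained or lost during testing.

**Theorem 3.** *Under every regular model, MV-DVC satisfies $S_\pi(T)\le0$ for all large $T$, and*

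$$\lim_{T\to\infty}\frac{R_\pi(T)}{\log T}=C(\mathcal F).$$

*Proof:* Program (9) treats the model as known, whereas (11) allows for error in the pilot. The following lemma, proved in Appendix D, shows that this costs nothing in the limit.

**Lemma 4.** *Let $\mathcal F$ be regular, $j\in B(\mathcal F)$ and $\epsilon>0$. There are numbers $n_i>0$, $i\ne j$, with $\sum_{i\ne j}n_ic_{ij}\le C_j+\epsilon$, such that for all large $L$,*

$$L\,I(f_j',g_j)+\sum_{i\ne j}n_iI(f_i',g_i)\ge1$$

*whenever $\max_i\|f_i'-f_i\|\le2/L$ and $\mathcal G$ is regular with $j\notin B(\mathcal G)$.*

The quick test thus costs $(C_j+o(1))\log T$, and all other steps cost $o(\log T)$. Appendix E gives the accounting and the sign of the shortfall. ∎

For two arms and a binding floor, the constant is

$$C(\mathcal F)=\Gamma_{l,h}^2\Big(\frac{q_l}{I_{h,l}}+\frac{q_h}{I_{l,h}}\Big),\qquad I_{i,j}=\inf\{I(f_i,g):\mu(g)>m,\ \xi(g)<\xi_j\}.$$

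For $m=0$ and any $K$, it is $\sum_{i\ne*}(\Delta_i+\Gamma_{i,*}^2)/I_{i,*}$. This is the nonparametric form of the lower bound in [2, Theorem 2].

*Example (the gain from drawing first).* Let $\rho=0$ and $m=1/3$. Let $f_1$ be uniform on $[0,1/2]$, let $f_2$ be uniform on $[0,1]$, and let $f_3$ have density $1+\delta(|4x-2|-1)$ for a small $\delta>0$. Then $q=(2/3,1/3,0)$, $\mu_3=\mu_2$ and $\Delta_3=\delta/24$.

To remove arm 1 from the support, some moment must change by an amount independent of $\delta$. Pinsker's inequality gives $C_1=O(1)$. To remove arm 2 while keeping $f_2$, the moments of arm 1 must change by $\Omega(1)$ or those of arm 3 by $\Omega(\delta)$. Hence $C_2=O(1+\Delta_3/\delta^2)$, and $C(\mathcal F)=O(1/\delta)$.

Now require a consistent policy also to name $B$ with error probability at most $T^{-1+o(1)}$ under every regular model. Apply the change of measure of Appendix C with $\delta$ replaced by $-\delta$. It shows that arm 3 is played $\Omega(\delta^{-2}\log T)$ times with probability tending to one. On the runs that settle on arm 1, each such play costs $c_{31}\ge1/16$. The constant of such a policy is therefore $\Omega(1/\delta^2)$.

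## V. Model-Independent Regret

For a class $\mathcal M$ of models, let $R^*(T;\mathcal M)$ be the infimum of $\sup_{\mathcal F\in\mathcal M}R_\pi(T)$ over policies that meet the floor under every model in $\mathcal M$. Regularity is not assumed in this section. Constants may depend on $K,\rho,m$ and the margin $\gamma$.

**Theorem 4.** *Let $0<\gamma<1-m$, and let $\mathcal M_\gamma$ consist of all models with $\max_i\mu_i\ge m+\gamma$. Then $R^*(T;\mathcal M_\gamma)=\Theta(T^{2/3})$.*

*Proof:* The arguments adapt those of [1], [2]. See Appendix F. ∎

This rate comes from ranking nearly tied arms. The floor creates a second obstacle, which remains when the ranking is given. Let $\mathcal V_\gamma$ be the class of two-armed models with

$$\xi_2\ge\xi_1+\gamma,\qquad\mu_2\ge m+\gamma.$$

Without a floor, always playing arm 1 has bounded regret on this class.

**Theorem 5.** *Let $m\in(0,1)$ and let $\gamma>0$ be small enough. Then $R^*(T;\mathcal V_\gamma)=\Theta(\sqrt T)$. On the subclass where $\mu_1\le m-\gamma$, the minimax regret is $O(1)$.*

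*Proof:* The weight $q_2$ has a kink at $\mu_1=m$. The upper bound reproduces the kink by a gambler's ruin. The lower bound compares three models and shows that the expected number of plays of arm 2 cannot bend so sharply. See Appendix G. ∎

## VI. Conclusion and Discussion

Markowitz's constrained problem can be learned with the same regret orders as its relaxation, but it needs a different kind of policy. A binding floor forces a tie, and the tie must be broken by a nearly exact lottery. Not knowing the odds contributes nothing to the leading constant. That constant is the average cost of verifying the arm that was drawn.

Our results concern bounded rewards, a known horizon and a floor in expectation. Theorem 3 is asymptotic, and the horizon beyond which the floor is met depends on the model. We make no claim that MV-DVC is computationally efficient. We also leave open whether one policy can attain both Theorem 3 and the bound of Theorem 4.

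## Appendix A: Proof of Lemma 1

Fix $y_1,\dots,y_N\in[0,1]^d$ with average $\overline y$. For $n\le N$, let $\overline y_A$ be the average over a uniformly random $n$-element subset $A$ of the indices. Put $U_n=\mathbb E_A[\phi(\overline y_A)]$.

The vector $\overline y_A-\overline y$ has mean zero and covariance $(1/n-1/N)\Sigma$, where $\Sigma$ is the sample covariance with denominator $N-1$. Its third absolute moment is $O(n^{-3/2})$, by Hoeffding's inequality for sampling without replacement [25]. Taylor's formula gives

$$U_n=\phi(\overline y)+(1/n-1/N)H+O(n^{-3/2}). \tag{12}$$

Here $H=O(1)$ does not depend on $n$, and all constants depend only on $\phi$.

Let $n_k=2^kn_0$ and $p_k=(1-2^{-3/2})2^{-3k/2}$ for $k\ge0$. Draw $k$ with probability $p_k$, read $N=4n_k$ vectors, and compute

$$Z=2U_{2n_0}-U_{n_0}+\frac{2U_{4n_k}-3U_{2n_k}+U_{n_k}}{p_k}.$$

The first two terms of (12) cancel in the numerator, so the fraction is $O(n_0^{-3/2})$. Thus $Z=\phi(\overline y)+O(1/n_0)$ for all $k$ and all data. The entries of $Z$ sum to one, and those of $\phi$ are bounded away from zero on $[0,1]^d$. For a large enough $n_0$, therefore, $Z$ is always a probability vector. Output $j$ with probability $Z_j$.

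Let $b_n=\mathbb E[\phi((Y_1+\dots+Y_n)/n)]$ and $a_k=2b_{2n_k}-b_{n_k}$. Then

$$\mathbb E[Z]=a_0+\sum_{k\ge0}(a_{k+1}-a_k)=\lim_ka_k=\phi(\mathbb E[Y_1]).$$

Finally, $\mathbb E[N]=4n_0\sum_k2^kp_k<\infty$. ∎

## Appendix B: Proof of Lemma 2

Let $\varepsilon_t=X_t-\mu_{\pi(t)}$, $M=\sum_t\varepsilon_t$ and $\overline\mu=\frac1T\sum_t\mu_{\pi(t)}$. Expanding $\sum_tX_t^2-(T\overline\mu+M)^2/T$ gives

$$\xi_\pi(T)=\sum_i\mathbb E[\tau_i]\xi_i+\mathbb E[W]-\frac{\mathbb E[M^2]}T-2\,\mathbb E[M\overline\mu].$$

The $\varepsilon_t$ are martingale differences, so $\mathbb E[M^2]\le T/4$. It remains to bound the last term.

For each arm $j$, put

$$Z_j=\sum_t\varepsilon_t(\mu_j-\mu_{\pi(t)}),\qquad W_j=\sum_t(\mu_j-\mu_{\pi(t)})^2=W+T(\mu_j-\overline\mu)^2.$$

Let $J$ be an arm whose mean is nearest to $\overline\mu$. Then $T(\mu_J-\overline\mu)^2\le W$, so $W_J\le2W$.

Hoeffding's lemma, applied at each time, gives $\mathbb E[\exp(uZ_j-u^2W_j/8)]\le1$ for real $u$. Summing over $j$ and using Jensen's inequality,

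$$u\,\mathbb E[Z_J]\le\log K+u^2\,\mathbb E[W]/4.$$

Optimizing over $u$ gives $|\mathbb E[M\mu_J]|=|\mathbb E[Z_J]|\le\sqrt{\mathbb E[W]\log K}$. By the Cauchy–Schwarz inequality, $|\mathbb E[M(\overline\mu-\mu_J)]|\le\frac12\sqrt{\mathbb E[W]}$. Adding the two bounds proves the lemma. ∎

## Appendix C: Proofs of Lemma 3 and Theorem 2

By (8), there is a constant $c'$ such that

$$R_\pi+\lambda S_\pi\ge Q_\pi/2-c'. \tag{13}$$

*Proof of Lemma 3.* Consistency and (13) give $Q_\pi=O(T^a)$. Hence $\mathbb E[\tau_i]=O(T^a)$ for $i\notin B$. Markov's inequality settles the arms outside $B$ and the slack case.

In the binding case $\lambda>0$, so (13) also gives $|S_\pi|=O(T^a)$. The equations $S_\pi=\sum_i\mathbb E[\tau_i](m-\mu_i)$ and $\sum_i\tau_i=T$ then give $\mathbb E[\tau_j]=q_jT+O(T^a)$ for $j\in B$.

Put $u=\tau_j/T$. By (6), $\mathbb E[\tau_l\tau_h]=O(T^{1+a})$, and so $\mathbb E[u(1-u)]=O(T^{a-1})$. The lemma follows from

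$$\big|\mathbb I[u\ge1-\epsilon]-u\big|\le u(1-u)/\epsilon.\qquad∎$$

*Proof of Theorem 2.* Fix $j\in B$, $\epsilon\in(0,1/2)$ and $0<C_j'<C_j$. The set $\{n\ge0:\sum_{i\ne j}n_ic_{ij}\le C_j'\}$ is compact, and each of its points violates a constraint of (9). So there are $\eta>0$ and finitely many $\mathcal G\in\mathcal A_j$ such that each point satisfies $\sum_{i\ne j}n_iI(f_i,g_i)\le1-3\eta$ for one of them.

For each such $\mathcal G$, let $\mathcal E$ be the event

$$\tau_j\ge(1-\epsilon)T,\qquad\sum_{i\ne j}\tau_ic_{ij}\le C_j'\log T,\qquad\sum_{i\ne j}\tau_iI(f_i,g_i)\le(1-3\eta)\log T.$$

Let $\Lambda$ be the log-likelihood ratio of $\mathcal F$ to $\mathcal G$ for the observed history. Arm $j$ contributes nothing to $\Lambda$, and on $\mathcal E$ every other arm is played $O(\log T)$ times. The strong law of large numbers, in its maximal form, gives

$$\mathbb P_{\mathcal F}[\mathcal E,\ \Lambda>(1-2\eta)\log T]\to0.$$

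A change of measure and Lemma 3, applied under $\mathcal G$ with $a=\eta$, give

$$\mathbb P_{\mathcal F}[\mathcal E,\ \Lambda\le(1-2\eta)\log T]\le T^{1-2\eta}\,\mathbb P_{\mathcal G}[\tau_j\ge(1-\epsilon)T]=O(T^{-\eta}).$$

Take a union over the finitely many $\mathcal G$ and apply Lemma 3 under $\mathcal F$. With probability $q_j-o(1)$, both $\tau_j\ge(1-\epsilon)T$ and $\sum_{i\ne j}\tau_ic_{ij}>C_j'\log T$ hold. On this event, (6) gives

$$\sum_i\tau_i\Delta_i+W\ge(1-\epsilon)C_j'\log T.$$

These events are disjoint for different $j$. Letting $\epsilon\to0$ and $C_j'\to C_j$ gives $\liminf Q_\pi/\log T\ge C(\mathcal F)$. Now apply (8). ∎

## Appendix D: Proof of Lemma 4

Take $n^0$ feasible in (9) with cost at most $C_j+\epsilon/2$. Put $n_i=(1+\eta)n_i^0+\eta$, with $\eta>0$ so small that the cost is at most $C_j+\epsilon$.

Suppose the conclusion fails. Then it fails along sequences $L_k\to\infty$, $\mathcal F^k\to\mathcal F$ and regular $\mathcal G^k$ with $j\notin B(\mathcal G^k)$. By compactness we may assume $\mathcal G^k\to\mathcal G$. Lower semicontinuity gives

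$$g_j=f_j,\qquad\sum_{i\ne j}n_iI(f_i,g_i)\le1. \tag{14}$$

In particular $f_i\ll g_i$, so every $g_i$ has positive variance. The limit $\mathcal G$ need not lie in $\mathcal A_j$, so we construct a nearby model that does.

Let $b=\frac12\min_i\sigma^2(g_i)$ and fix $\delta\in(0,1)$. Write $\theta(g)$ for the first two moments of $g$. The attainable pairs form the set $\{(x,y):x^2\le y\le x\}$, and $\theta(g_i)-(0,b)$ lies in its interior. So for large $k$ and $i\ne j$ there is a distribution $u_i^k$ with

$$\theta(u_i^k)=\theta(g_i)-(0,b)+\big(\theta(g_i^k)-\theta(g_i)\big)/\delta.$$

Define $\mathcal G'$ by $g_j'=f_j$ and $g_i'=(1-\delta)g_i+\delta u_i^k$ for $i\ne j$. All its variances are positive. For $i\ne j$,

$$\mu(g_i')=\mu(g_i^k),\qquad\xi(g_i')=\xi(g_i^k)-\delta b,\qquad I(f_i,g_i')\le I(f_i,g_i)-\log(1-\delta).$$

Let $\ell_k(x)=v_k+\lambda_k(x-m)$ be the supporting line of $\mathcal G^k$. Since $\mu_j\ne m$, the ratio $t_k=(\mu_j-m)/(\mu(g_j^k)-m)$ tends to $1$. Since $v_k$ is bounded,

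$$\ell_k(\mu_j)=t_k\,\ell_k(\mu(g_j^k))+(1-t_k)v_k\le t_k\,\xi(g_j^k)+(1-t_k)v_k\longrightarrow\xi_j.$$

So for large $k$, the point of arm $j$ lies strictly above the line $\ell_k-\delta b$. The other points of $\mathcal G'$ are those of $\mathcal G^k$ moved down by $\delta b$. Hence $\mathcal G'$ is regular with support $B(\mathcal G^k)$, and $\mathcal G'\in\mathcal A_j$.

Feasibility of $n^0$ and (14) now give

$$1\le\sum_{i\ne j}n_i^0I(f_i,g_i')\le\frac1{1+\eta}-\log(1-\delta)\sum_{i\ne j}n_i^0.$$

This is false for small $\delta$. ∎

## Appendix E: Proof of Theorem 3

Fix a regular $\mathcal F$ and let $T$ be large. Constants may depend on $\mathcal F$ but not on the outcome of the pilot.

Imagine that the policy runs past time $T$, if necessary, until it commits. Let $J$ be the arm it commits to, $\nu_i$ the number of earlier plays of arm $i$, and $N=\sum_i\nu_i$. Then $Q_\pi=\mathbb E[\widetilde Q]$ and $S_\pi=\mathbb E[\widetilde S]$, where

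$$\widetilde Q=\sum_i\tau_i\Delta_i+W\le T\Delta_J+\sum_i\nu_ic_{iJ},\qquad\widetilde S=T(m-\mu_J)+\sum_{t\le\min(N,T)}\Gamma_{J,\pi(t)}. \tag{15}$$

Let $\mathbb P'$ and $\mathbb E'$ denote conditioning on the pilot and on no commitment in Step 2. Under $\mathbb P'$, the passes through Steps 3–5 are i.i.d. until one of them accepts.

*1) The law of $J$, for any pilot.* By (4), the empirical model of the long test is regular with support $B$, except with probability $2Ke^{-\Omega(L\log T)}\le1/T$. By (5) and (11) with $\mathcal G=\mathcal F$, the quick test accepts an arm outside $B$ with probability at most $1/T$. So a drawn arm $j$ is accepted with probability $a_j\ge1-1/T$ if $j\in B$, and $a_j\le2/T$ otherwise.

Since $\chi_L(\theta)=1$, we have $\phi_j^L(\theta)=q_j/z$ on $B$, with a common $z=1+O(L^{-2})$. Together with Wald's identity, this gives

$$\mathbb P'[J=j]=\frac{\phi_j^La_j}{\sum_i\phi_i^La_i}=q_j+O(1/T),\qquad\mathbb E'[N]=O(L\log T). \tag{16}$$

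Thus $T\,\mathbb E'[\Delta_J]=O(1)$. In the binding case, also $T(m-\mathbb E'[\mu_J])=O(1)$. In the slack case, (15), (16) and $pT\le\log^2T$ already give

$$S_\pi=T(m-\mu_*)+O(\log^2T)<0.$$

*2) Bad pilots.* Call the pilot *good* if $\|\widehat f_i-f_i\|\le1/(2L)$ for all $i$. Rounding moves a distribution by at most $1/s\le1/(4L)$. By (4), the pilot is bad with probability at most $2Ke^{-s/(8L^2)}=O(\log^{-3}T)$.

Given any pilot, the conditional mean of $\widetilde Q$ is $O(\log^2T)$, by (15), (16) and the cap on $p$. The same holds for $\widetilde S$ in the binding case. Bad pilots therefore contribute $o(1)$ to these means.

*3) Good pilots.* Now $\widehat{\mathcal F}$ is regular with $\widehat B=B$, and $\widehat q,\widehat\mu,\widehat c$ have errors $O(1/L)$. For $j\in B$, round the numbers of Lemma 4 up to the grid and put $n_j=L$. This gives a certificate. Since $\widehat c_{jj}=0$ and $\widehat c_{ij}/c_{ij}\to1$ for $i\ne j$, the chosen certificate satisfies

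$$\sum_in_i^jc_{ij}\le C_j+o(1),\qquad n_i^j=O(1)\ \text{ for }i\ne j. \tag{17}$$

For $j\in B$, let $\mathcal E_j$ be the event that the first draw returns $j$ within $T/2$ plays and the quick test accepts. The draw takes longer with probability at most $2\sqrt{\log T}/T$. The quick test uses at least $L^{-1}\log T$ plays of each arm, so it fails with probability at most $2K\exp(-\log T/(2L^3))$. Hence

$$\mathbb P'[\mathcal E_j]=q_j+O(L^{-2}),$$

and $N\le T$ on $\mathcal E_j$.

The pilot and the first draw take $O(\sqrt{\log T})$ plays in expectation. Outside $\bigcup_j\mathcal E_j$, the first tests take $O(L\log T)$ plays, and later passes take $O(L\log T)$ more in conditional expectation. Consequently, all plays before commitment, other than those of the quick test on $\bigcup_j\mathcal E_j$, have expected number $O(L^{-1}\log T)$.

From (15)–(17),

$$\mathbb E'[\widetilde Q]\le(C(\mathcal F)+o(1))\log T.$$

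In the binding case we also get

$$\mathbb E'[\widetilde S]=\log T\sum_{j\in B}q_j\sum_in_i^j\Gamma_{j,i}+O\Big(\frac{\log T}L\Big)=D-\frac{\log T}{\sqrt L}+O\Big(\frac{\log T}L\Big).$$

*4) The offset.* For a good pilot, Step 2 acts only in the binding case. By (17), $D=O(\log T)$, so the cap is inactive and $p=O(T^{-1}\log T)$.

If Step 2 commits, then $\widetilde Q=O(s)$ because $\Delta_k=0$, and $\widetilde S=T(m-\mu_k)+O(s)$. Its contribution to the conditional mean of $\widetilde S$ is therefore

$$-D\,\frac{\mu_k-m}{\widehat\mu_k-m}+o(1)=-D+O(L^{-1}\log T).$$

Combining the four parts, in the binding case

$$S_\pi(T)=-\frac{\log T}{\sqrt L}+O\Big(\frac{\log T}L\Big).$$

In both cases, $S_\pi\le0$ for large $T$, $\lambda S_\pi=o(\log T)$, and $Q_\pi\le(C(\mathcal F)+o(1))\log T$. By (8), $R_\pi\le(C(\mathcal F)+o(1))\log T$. The policy is therefore consistent, and Theorem 2 gives the reverse inequality. ∎

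## Appendix F: Proof of Theorem 4

*Upper bound.* Play each arm $n=\lceil T^{2/3}\rceil$ times. Let $\varepsilon$ be the largest error among the empirical means and mean-variances, so that $\mathbb E[\varepsilon]=O(n^{-1/2})$. Let $w$ solve the empirical version of (3), or be arbitrary if that program is infeasible.

Suppose $\varepsilon\le\gamma/2$. Mix $q$ with the arm of largest mean, giving that arm weight $2\varepsilon/\gamma$. The result is empirically feasible. Hence

$$\sum_iw_i\mu_i\ge m-O(\varepsilon),\qquad\sum_iw_i\xi_i\le v+O(\varepsilon).$$

Both bounds are trivial if $\varepsilon>\gamma/2$.

With probability $An^{-1/2}$, commit to the arm of largest empirical mean, whose true mean is at least $m+\gamma-2\varepsilon$. Otherwise commit to an arm drawn from $w$. For large $T$, the shortfall is at most $(c-A\gamma/2)T^{2/3}$, with $c$ independent of $A$. This is negative for a large constant $A$. Since $W\le Kn$, Lemma 2 and (7) give $R_\pi=O(T^{2/3})$.

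*Lower bound.* Making arms $3,\dots,K$ copies of arm 1 reduces the problem to $K=2$. Let $f_2$ put positive mass on each of $0,\frac12,1$ and have mean above $m+\gamma$. Its moment pair is interior. So there is an $f_1$ with $\xi_1=\xi_2$ and a different mean, also above $m+\gamma$.

Perturb the masses of $f_2$ by $\pm\delta(2,-4,2)$, where $\delta=T^{-1/3}$. This preserves $\mu_2$ and changes $\xi_2$ by $\pm\delta$. Both models have $\lambda=0$, and their divergence is $O(\delta^2)$ per play.

For a small constant $c$, the laws of the first $n=\lfloor c/\delta^2\rfloor$ plays are within total variation $1/2$. Under one of the two models, therefore, the inferior arm receives at least $n/2$ plays with probability at least $1/4$. One of the two arms receives at least $T/2$ plays in total. So on this event,

$$\sum_i\tau_i\Delta_i+W\ge\min\{\delta T/2,\ \Gamma_{1,2}^2\,n/4\}.$$

Now (13) gives $R_\pi=\Omega(T^{2/3})$. ∎

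## Appendix G: Proof of Theorem 5

Put $x=m-\mu_1$ and $y=\mu_2-m\ge\gamma$. Then $q_2=x/(x+y)$ for $x>0$, and $q_2=0$ otherwise. In both cases $1-q_2\ge\gamma$.

*A reduction.* Let $1\le n=o(T)$. Suppose a procedure uses at most $n$ plays in expectation and selects arm 2 with probability within $n/T$ of $q_2$. Commit to arm 2 at the outset with probability $2n/(\gamma T)$. Otherwise run the procedure and commit to its selection. Then

$$0\le\mathbb E[\tau_2]-Tq_2\le(2+2/\gamma)n,\qquad\mathbb E[W]\le n.$$

So the floor is met, and Lemma 2 and (7) give $R_\pi=O(n)$.

*The subclass.* For $x\ge\gamma$, the weight $q_2$ is smooth with values in $(0,1)$ near a compact set. It extends to a smooth map $\mathbb R^2\to(0,1)$, by blending with the constant $1/2$. Lemma 1 then provides a procedure with $n=O(1)$.

*Upper bound on $\mathcal V_\gamma$.* Turn each reward $X$ of arm 1 into a step $+1$ with probability $(1+m-X)/2$, and $-1$ otherwise. The resulting walk has drift $x$. Start it at $k=\lceil1/\gamma\rceil$ and stop it at $0$ or at $b=\lceil\sqrt T\rceil$.

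The probability $P_x$ of stopping at $b$ is nondecreasing in $x$, and $P_0=k/b$. For $x>0$ and $r=(1-x)/(1+x)$,

$$P_x=\frac{1-r^k}{1-r^b},\qquad P_{-x}=r^{b-k}P_x,\qquad0\le P_x-(1-r^k)=r^bP_x\le P_{-x}\le\frac kb.$$

Since $1-r\le2x$, both $bP_x-k$ and $k-bP_{-x}$ are at most $2kbx$. By Wald's identity, the expected duration is at most $2kb$ for every nonzero drift. For zero drift it is $k(b-k)$.

On $[0,m]\times[\gamma,1]$ define

$$\psi(x,y)=\frac{x}{(x+y)(1-r^k)}.$$

The singularity at $x=0$ is removable, so $\psi$ is smooth and positive near this set. From $r\le e^{-2x}$ we get $1-r^k\ge2kx/(1+2kx)$, and hence $\psi\le(x+\gamma/2)/(x+y)<1$. Extend $\psi$ to a smooth map $\mathbb R^2\to(0,1)$ and use Lemma 1, with fresh plays, to toss a coin of bias $\psi(x,y)$.

Select arm 2 if the coin shows heads and the walk stops at $b$. This has probability within $k/b$ of $q_2$ for either sign of $x$. The reduction applies with $n=O(\sqrt T)$.

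*Lower bound.* Let $a=m(1-m)/2$ and $\eta=T^{-1/2}$. Let arm 2 be Bernoulli with mean $m+\gamma$. For $u\in\{0,1,2\}$, let arm 1 have distribution $f^{(u)}$, which takes the values $m\mp a$ with probabilities $e^{\pm u\eta}/(2\cosh u\eta)$. Then $x=a\tanh u\eta$. For small $\gamma$ and large $T$, all three models lie in $\mathcal V_\gamma$.

Consider a policy that meets the floor under all three, and let $\overline R\ge0$ be its largest regret. Put $t_u=\mathbb E_u[\tau_2]$. The floor forces $t_u\ge Tq_2$ in each model. Lemma 2 and (7) give $\gamma(t_u-Tq_2)\le\overline R+O(1)$. Hence

$$t_0=O(\overline R+1),\qquad t_1=\Omega(\sqrt T),\qquad t_2=O(\overline R+\sqrt T). \tag{18}$$

On the other hand,

$$f^{(1)}=\sqrt{1+\tanh^2\eta}\,\sqrt{f^{(0)}f^{(2)}}\le e^{\eta^2/2}\sqrt{f^{(0)}f^{(2)}}.$$

A history contains at most $T$ rewards of arm 1. Its probability under model 1 is therefore at most $\sqrt e$ times the geometric mean of its probabilities under models 0 and 2. The Cauchy–Schwarz inequality gives $t_1^2\le e\,t_0t_2$. With (18), this yields $T=O\big((\overline R+1)(\overline R+\sqrt T)\big)$, so $\overline R=\Omega(\sqrt T)$. ∎
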